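# Unavoidable Leakage through Taxes in Faithful Implementation of Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the collector of taxes must learn when $N\ge 3$ strategic agents are induced to report their types truthfully in a consensus task. Leakage is measured by the number of smooth functions of the types needed to reproduce the payments exactly. For average consensus, the tax used by Teranishi, Kogiso, and Tanaka discloses almost every type profile up to a shift and a reflection. We reduce the leakage to one number, which must be locally equivalent to the variance. Two numbers suffice for every linear-quadratic task, even with a balanced budget. Our main results show that this improvement is fragile. With scalar types, averaging with private weights forces $N$ numbers under a nondegeneracy condition, as does a generic small perturbation of average consensus. Every strongly convex polynomial loss of degree above two forces at least $N/2-1$. These bounds hold for all incentive compatible taxes, however they are computed.

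## I. Introduction

Average consensus lets a group of agents choose a common value that balances their individual preferences. An agent that cares about this value can profit from exaggerating its preference. Tanaka, Farokhi, and Langbort [2] countered such behavior with a Groves tax [3]. Teranishi, Kogiso, and Tanaka [1] computed the tax over encrypted data and proposed extending the approach to other cooperative control tasks.

In the protocol of [1], the supervisor receives no message, so its view is trivially simulated. However, the taxes are paid after the protocol ends, and encryption does not hide the amounts from a party that collects them individually. The designer can still add to each tax an arbitrary function of the other agents' types. We ask how much privacy this freedom can provide.

The same freedom has long been studied for balancing the budget. Groves and Loeb [5] achieved balance for quadratic costs, Laffont and Maskin [6] gave a differential criterion, and Walker [7] proved generic impossibility. Balance is one linear relation among the payments. Its failure does not bound the leakage, because the payments might still lie on a curve. A lower bound must exclude nonlinear relations as well.

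Other studies measure the information needed to run a mechanism, by the dimension of messages [8] or by their length [9], [10]. Dobzinski and Ron [10], in particular, construct decision rules that require very many distinct payments. Contextual privacy [11] restricts what a designer learns from queries, and noisy payments can provide differential privacy [12]. We consider exact privacy when the computation is ideal and only the payments are observed.

Our contributions are as follows.

1. For average consensus, the optimal leakage is one number, or two with a balanced budget. Two numbers suffice for all linear-quadratic tasks.
2. For scalar types and private weights, the optimal leakage is $N$ under an explicit nondegeneracy condition. This holds for the cost $(1+\epsilon\theta_i)(z-\theta_i)^2$ with $\theta_i\in(0,1)$ and any $\epsilon>0$.
3. The leakage is at least $N/2-1$ for every strongly convex polynomial loss that is not quadratic. It is $N$ for generic small smooth perturbations of the squared loss.

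Section II defines leakage, and Section III develops two tools. Section IV constructs taxes with small leakage. Section V proves the lower bounds. Section VI gives a numerical example, and Section VII concludes.

## II. Problem Setting

There are $N\ge3$ agents. Agent $i$ has a type $\theta_i$ in an open interval $\Theta_i$ and a smooth ($C^\infty$) cost $v_i(z;\theta_i)$ for a common scalar decision $z$. Vector types and decisions occur only in Proposition 2. Put $\Theta=\prod_i\Theta_i$ and $\partial_i=\partial/\partial\theta_i$. We assume that $\sum_i v_i$ has a unique interior minimizer $d(\theta)$, which is smooth in $\theta$. Such a family of costs is called a *task*. Average consensus is the task $v_i=(z-\theta_i)^2$.

*a) Incentive model:* A transfer rule $t:\Theta\to\mathbb R^N$ is *incentive compatible* if
$$
v_i(d(\theta);\theta_i)+t_i(\theta)\le v_i(d(\theta_i',\theta_{-i});\theta_i)+t_i(\theta_i',\theta_{-i}) \tag{1}
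$$
for all $i$, $\theta$, and $\theta_i'$. Any protocol that implements $(d,t)$ in ex-post Nash equilibria satisfies (1), since an agent can run it with a false input. The rule in [1], [2] is
$$
\tau_i(\theta)=\sum_{j\ne i}v_j(d(\theta);\theta_j).
$$

*b) Leakage model:* The supervisor observes $t(\theta)$. A simulator that is given $L(\theta)$ can reproduce this observation exactly only if $t$ is constant on the level sets of $L$.

**Definition 1.** A smooth map $L:\Theta\to\mathbb R^k$ is a *leakage function* of a task if some incentive compatible rule has the form $t=\Phi\circ L$. No regularity is required of $t$ or $\Phi$. The *leakage dimension* $\kappa$ is the least such $k$.

Taking $L=\tau$ gives $\kappa\le N$. Smoothness of $L$ prevents several numbers from being encoded in the digits of one.

**Remark 1.** Lower bounds on $\kappa$ cover two relaxations. Suppose that payments are random, integrable, and truthful in expectation, and that their distribution depends only on $L(\theta)$. Then their expectation satisfies Definition 1. Suppose instead that a sequence of mechanisms asymptotically implements $(d,t)$ as in [1], and that all its transfer rules factor through one map $L$. Passing to the limit shows that $t$ satisfies (1) and factors through $L$.

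## III. Groves Taxes and Cylindrical Series

### A. Groves taxes

A rule $t$ is incentive compatible if and only if
$$
t_i-\tau_i\ \text{ is independent of }\theta_i\quad\text{for every } i \tag{2}
$$
[3], [4]. Sufficiency follows from the optimality of $d$. For necessity, the two constraints between $\theta_i$ and $\theta_i'$ confine the increments of both $t_i$ and $\tau_i$ to one interval of length $O(|\theta_i-\theta_i'|^2)$. Hence $\partial_i(t_i-\tau_i)=0$.

Let $u_j=\partial v_j/\partial\theta_j$ and $p_j=\partial v_j/\partial z$, evaluated at $(d(\theta);\theta_j)$. Since $\sum_jp_j=0$, the Jacobian of $\tau$ is
$$
D\tau=(J-I)\operatorname{diag}(u)-p\,(\nabla d)^{\top}, \tag{3}
$$
where $J=\mathbf 1\mathbf 1^\top$. The matrix $J-I$ is invertible.

The first lemma reduces the problem to smooth taxes. It uses the theorems of Frobenius and Chow–Rashevskii [13] in the following form. If a family of smooth vector fields and their iterated brackets span a distribution of constant rank, then this distribution is tangent to a foliation. Any two points of a leaf are joined by finitely many integral curves of the family.

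**Lemma 1.** Let $L$ be a leakage function. Every nonempty open subset of $\Theta$ contains an open box on which there is a smooth map $\tilde t=\tau+h$ satisfying $\partial_ih_i=0$ for all $i$ and $\ker DL\subset\ker D\tilde t$.

*Proof.* Let $t=\Phi\circ L$ be incentive compatible. Pass to an open subset $U$ on which $DL$ has constant rank and $\ker DL$ has a smooth frame $Y_1,\dots,Y_m$. Fix $i$. On $U\times\mathbb R$, with last coordinate $s$, consider the fields
$$
Y_1,\ \dots,\ Y_m,\qquad \partial_i+(\partial_i\tau_i)\,\partial_s .
$$
By (2), $s-t_i(\theta)$ is constant along their integral curves. Their coefficients do not depend on $s$. We may therefore shrink $U$ so that they and their brackets span a distribution $\mathcal D$ of constant rank. Then $s-t_i(\theta)$ is constant on each leaf.

If $\partial_s$ belonged to $\mathcal D$ at a point, it would do so along the whole vertical line through that point. This line would lie in a leaf, which is impossible. Thus some local first integral of $\mathcal D$ has a nonzero derivative in $s$. One of its level sets is locally the graph of a smooth function $\tilde t_i$. The fields are tangent to this graph, so $Y_l\tilde t_i=0$ and $\partial_i\tilde t_i=\partial_i\tau_i$. Repeat the argument for each $i$, shrinking $U$ each time. ∎

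It thus suffices to bound the rank of $D\tau+Dh$ from below. We will use only the fact that each entry of $Dh$ omits a variable.

### B. Cylindrical series

Let $\mathcal R=\mathbb C[[x_1,\dots,x_N]]$. Write $\mathcal R_S$ for the series in the variables indexed by $S$.

**Definition 2.** A series is *cylindrical* if it omits at least one variable. A subalgebra $P\subset\mathcal R$ is *stable* if it is closed under partial differentiation and under each substitution $x_j=0$. The algebra generated by $P$ and all cylindrical series is denoted by $P^+$.

The next lemma allows us to move to a complex singularity of $\tau$ while keeping control of $Dh$, although $h$ need not be analytic. Its induction follows the pattern of independent amalgamation in model theory [14, Ch. XII].

**Lemma 2.** Let $P$ be stable, and let $\varphi:P\to\Omega$ be a $\mathbb C$-algebra homomorphism into a field.

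(a) If $\ker\varphi$ contains no nonzero cylindrical series, then $\varphi$ extends to a homomorphism with the same property from $P^+$ into an extension field of $\Omega$.

(b) If $\Omega\supset\mathcal R$ and $\varphi$ fixes the cylindrical elements of $P$, then $\varphi$ extends to a homomorphism $P^+\to\Omega$ that fixes all cylindrical series.

*Proof.* Adjoin the rings $\mathcal R_S$, $S\subsetneq\{1,\dots,N\}$, one at a time in order of increasing $|S|$. Suppose that $\varphi$ has been extended to $Q$, and let $Q'=Q[\mathcal R_S]$ be the next algebra. Both are stable. Let $Q_j$ and $Q_j'$ denote their elements that omit $x_j$. Substituting $x_j=0$ gives
$$
Q'_j=Q_j\quad(j\in S),\qquad Q'_j=Q_j[\mathcal R_S]\quad(j\notin S). \tag{4}
$$

Put $C=Q\cap\mathcal R_S$, and let $F\subset K$ be the fraction fields of $C$ and $\mathcal R_S$. We claim that multiplication embeds $Q\otimes_CK$ in the fraction field of $\mathcal R$. Up to a nonzero factor in $K$, each element has the form $\sum_lq_l\otimes k_l$, where the $k_l\in\mathcal R_S$ are linearly independent over $F$. Suppose that $\sum_lq_lk_l=0$, and expand in the variables outside $S$. By stability, all coefficients of the $q_l$ lie in $C$. Linear independence makes them all zero. This proves the claim, and we regard $Q'$ as a subring of $Q\otimes_CK$.

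In case (b), $\varphi$ fixes $C$. The map $q\otimes k\mapsto\varphi(q)k$ is therefore a homomorphism. By (4), it fixes every $Q_j'$.

In case (a), $\varphi$ embeds $F$ in $\Omega$. Choose a minimal prime $\mathfrak n$ of the nonzero ring $\mathcal T=\Omega\otimes_FK$. Extend $\varphi$ by
$$
Q\otimes_CK\longrightarrow\mathcal T\longrightarrow\operatorname{Frac}(\mathcal T/\mathfrak n).
$$
By (4), this map is injective on $Q'_j$ for $j\in S$. For $j\notin S$, the field $E=\operatorname{Frac}Q_j$ contains $F$ and embeds in $\Omega$. The ring $E\otimes_FK$ is a localization of the domain $Q_j\otimes_CK$, so it is a domain containing $Q_j'$. Moreover, $\mathcal T=\Omega\otimes_E(E\otimes_FK)$ is a free module over it. Hence no nonzero element of $Q_j'$ is a zero divisor in $\mathcal T$. A minimal prime consists of zero divisors, so the extension is injective on $Q_j'$. ∎

## IV. Taxes with Small Leakage

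For average consensus, put $e_i=\theta_i-d(\theta)$, and let $V=\frac1N\sum_ie_i^2$ be the variance.

**Proposition 1.** In average consensus, $\tau(\theta)$ determines $(e_1,\dots,e_N)$ up to a common sign for almost every $\theta$.

*Proof.* We have $\tau_i=NV-e_i^2$ and $\sum_i\tau_i=N(N-1)V$. Thus $\tau$ determines each $|e_i|$. Changing the signs in a set $S$ preserves $\sum_ie_i=0$ only if $\sum_{i\in S}e_i=0$. For almost every $\theta$, no nonempty proper $S$ has this property. ∎

This does not contradict Theorem 1 of [1], whose views exclude the payments. The following construction reduces the disclosure to two numbers for any $N$.

**Proposition 2.** Let the types be vectors, and let $z$ range over an affine subspace. Suppose that each $v_i$ is a polynomial of degree at most two in $(z,\theta_i)$ and that $\sum_iv_i$ is strictly convex in $z$ on the subspace. Then some incentive compatible rule satisfies $\sum_it_i=0$ and factors through a quadratic map $L:\Theta\to\mathbb R^2$.

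*Proof.* The decision is affine in $\theta$. Hence $\tau_i=\sum_{j<l}\tau_{i,jl}(\theta_j,\theta_l)$ for suitable quadratic polynomials. Choose pairwise linearly independent vectors $\ell_1,\dots,\ell_N\in\mathbb R^2$ with zero sum, which is possible because $N\ge3$. Define $L_{jl}(\theta_j,\theta_l)\in\mathbb R^2$ by
$$
\ell_j^\top L_{jl}=\tau_{j,jl},\qquad \ell_l^\top L_{jl}=\tau_{l,jl}.
$$
Set $L=\sum_{j<l}L_{jl}$ and $t_i=\ell_i^\top L$. These payments sum to zero. All pairs containing $i$ cancel in $t_i-\tau_i$, so (2) holds. ∎

For average consensus, the optimum can be described completely.

**Theorem 1.** For average consensus, the following statements hold.

(a) The rule $t_1=\dots=t_N=V$ is incentive compatible, and $\kappa=1$.

(b) If $L$ is a scalar leakage function, then $L$ and $V$ are locally functions of each other on a dense open set.

(c) Among budget balanced rules, the least leakage dimension is two.

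*Proof.* We have $\partial_i\tau_i=2e_i/N=\partial_iV$. By (2), the stated rule is incentive compatible and no constant rule is. This proves (a).

For (b), apply Lemma 1 in any open set on which no $e_j$ vanishes. Since $\partial_j\tilde t_j\neq0$, we have $\nabla L\ne0$. After shrinking the box, each $\tilde t_j$ is a smooth function of $L$ with nonzero derivative. Put $y=\tilde t_1$. Then $\partial_jy=2\alpha_j(y)e_j/N$ for smooth functions $\alpha_j$, with $\alpha_1=1$. For $j\ne1$, the identity $\partial_1\partial_jy=\partial_j\partial_1y$ gives
$$
\alpha_j(y)-1=2\alpha_j'(y)\,e_1e_j. \tag{5}
$$
If $\alpha_j'(y)\ne0$ at a point, then $e_1e_j=\beta(y)$ nearby for a smooth function $\beta$. Differentiating in $\theta_1$ gives $(N-1)e_j/e_1-1=2\beta'(y)$. Both $e_1e_j$ and $e_j/e_1$ would then be functions of $y$. This is impossible, because $e_1$ and $e_j$ are independent linear forms for $N\geq3$. Hence $\alpha_j'=0$, and (5) gives $\alpha_j=1$. Thus $\nabla y=\nabla V$, which proves (b).

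For (c), let an incentive compatible $t$ factor through a scalar $L$. By (b), $t$ is a function of $V$ near some point at which every $\partial_iV$ is nonzero. Varying $\theta_i$ alone covers an interval of values of $V$ and leaves $t_i-V$ unchanged. Thus each $t_i-V$ is constant near that point, and $\sum_it_i$ is not constant. Proposition 2 supplies the matching upper bound. ∎

The variance acts as a potential for the taxes in the sense of [15]. It equals $(v_i+\tau_i)/N$, so each agent can compute it from its type, the decision, and the original tax. The new rule therefore tells the agents nothing more.

## V. Lower Bounds on Leakage

### A. Private weights

Consider the task
$$
v_i(z;\theta_i)=a_i(\theta_i)\,\bigl(z-c_i(\theta_i)\bigr)^2,\qquad z\in\mathbb R, \tag{6}
$$
where $a_i$ and $c_i$ are smooth, $a_i>0$, and $a_i'$ never vanishes. The decision and an auxiliary weighted average are
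$$
d=\frac{\sum_ja_jc_j}{\sum_ja_j},\qquad g=\frac{\sum_ja_j\,(c_j+2a_jc_j'/a_j')}{\sum_ja_j}.
$$

**Theorem 2.** For the task (6), $\kappa\ge N-1$ if $d$ is not constant. Moreover, every leakage function has rank $N$ on a dense open subset of $\Theta^\ast=\{\theta:\nabla d\ne0,\ \nabla g\ne0\}$. In particular, $\kappa=N$ if $\Theta^\ast$ is nonempty.

The proof examines the Jacobian where the total weight vanishes. This set lies outside $\Theta$, and Lemma 2 is what allows us to reach it.

*Proof.* Use $a_i$ itself as the type of agent $i$. Put $b_i=a_ic_i$, and let primes now denote derivatives in $a_i$. Define
$$
A=\sum_ja_j,\qquad B=\sum_jb_j=dA,\qquad G=2\sum_ja_jb_j'-B=gA.
$$
Apply Lemma 1 in an open set on which $\nabla d\ne0$. For the second claim, take an arbitrary nonempty open subset of $\Theta^\ast$. Fix a point $a^0$ of the resulting box, put $x=a-a^0$, and replace every function by its Taylor series. A minor with a nonzero Taylor series is nonzero somewhere in the box. It therefore suffices to bound the rank of $D\tilde t$ over $\operatorname{Frac}\mathcal R$.

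*Construction of a prime ideal:* Let $P=\mathbb C[x]$. Every nonzero multiple of $A$ in $P$ involves all variables. By Lemma 2(a), the map $P\to\operatorname{Frac}(P/(A))$ extends to a homomorphism $\varphi:P^+\to\Omega$ into a field, with no nonzero cylindrical series in its kernel. The derivations $T_j=\partial_j-\partial_N$, $j<N$, commute, preserve $P^+$, and annihilate $A$. By the Leibniz rule,
$$
f\longmapsto\sum_{\alpha}\varphi(T^\alpha f)\,s^\alpha/\alpha!
$$
is a homomorphism into the domain $\Omega[[s_1,\dots,s_{N-1}]]$. Its kernel $\mathfrak p$ is a prime ideal containing $A$.

Suppose that $\mathfrak p$ contains a series $\Gamma=\sum_j\gamma_j(x_j)$. Then $\varphi(\gamma_j'-\gamma_N')=0$. This difference is cylindrical because $N\ge3$, so it is zero. Hence all $\gamma_j'$ equal one constant $\mu$. The constant $\Gamma-\mu A$ lies in $\mathfrak p$, so $\Gamma=\mu A$. Consequently, $\nabla d(a^0)\ne0$ implies $B\notin\mathfrak p$, and $\nabla g(a^0)\ne0$ implies $G\notin\mathfrak p$.

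*Computation of the rank:* Let $\mathcal O\subset\operatorname{Frac}\mathcal R$ be the localization of $P^+$ at $\mathfrak p$, and let $\mathfrak m$ be its maximal ideal. Then $\eta=A/B=1/d$ lies in $\mathfrak m$, and the entries of $Dh$ lie in $\mathcal O$. Absorb $\sum_{j\ne i}a_jc_j^2$ into $h_i$, so that the costs become $a_jz^2-2b_jz$. In (3), we then have $u_j=d^2-2b_j'd$, $p=2(da-b)$, and $\nabla d=(b'-d\mathbf 1)/A$. It follows that
$$
\eta^2D\tilde t=M+\frac2A\,\xi\,(\mathbf 1-\eta b')^\top, \tag{7}
$$
where
$$
\xi=a-\eta b,\qquad M=(J-I)\bigl(I-2\eta\operatorname{diag}(b')\bigr)+\eta^2Dh .
$$
Since $M\equiv J-I\pmod{\mathfrak m}$, the matrix $M$ is invertible over $\mathcal O$. The other term in (7) has rank at most one, which proves the first claim.

Next, $\mathbf 1^\top\xi=0$ gives $(J-I)^{-1}\xi=-\xi$. Modulo $\eta^2\mathcal O$,
$$
(\mathbf 1-\eta b')^\top M^{-1}\xi\equiv-(\mathbf 1-\eta b')^\top\bigl(I+2\eta\operatorname{diag}(b')\bigr)\xi\equiv-\eta\sum_ja_jb_j' .
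$$
The matrix determinant lemma and $A=\eta B$ now give
$$
\frac{\det(\eta^2D\tilde t)}{\det M}\equiv1-\frac{2\sum_ja_jb_j'}{B}=-\frac GB\pmod{\mathfrak m}.
$$
This is nonzero when $a^0\in\Theta^\ast$. Thus $DL$ has rank $N$ somewhere in every nonempty open subset of $\Theta^\ast$. Having rank $N$ is an open condition. ∎

Three special cases show the scope of the theorem.

- For $v_i=(1+\epsilon\theta_i)(z-\theta_i)^2$ with $\Theta_i=(0,1)$ and $\epsilon>0$, we have $g=3d+2/\epsilon$ and $\Theta^\ast=\Theta$. Thus $\kappa$ jumps from $1$ to $N$ as soon as $\epsilon$ is positive.
- For public targets $c_i$ that are not all equal and private weights $a_i=\theta_i>0$, we have $g=d$ and $\kappa=N$.
- For the relative error $v_i=(z/\theta_i-1)^2$ with positive types, we have $g=0$. Here $\tau$ depends only on the ratios $\theta_j/\theta_N$, so $\kappa=N-1$. The condition on $g$ therefore cannot be omitted.

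### B. Polynomial losses

**Theorem 3.** Let $v_i=\rho(z-\theta_i)$ for $z\in\mathbb R$, where $\rho$ is a polynomial of degree greater than two with $\rho''>0$ on $\mathbb R$. Then $N/2-1\le\kappa\le N-1$.

We use a standard fact about inertia groups [16, Ch. 5]. Let $\nu$ be a valuation of an algebraic closure $\Lambda$ of $\mathbb C(\theta)$. If $\mathbb C(\theta,d)/\mathbb C(\theta)$ has ramification index greater than one at $\nu$, then some $\mathbb C(\theta)$-automorphism $\sigma$ of $\Lambda$ satisfies
$$
\sigma d\ne d,\qquad \nu(\sigma f-f)>0\ \text{ whenever }\ \nu(f)\ge0. \tag{8}
$$

*Proof.* The upper bound holds because $\tau$ depends only on the differences $\theta_j-\theta_N$.

For the lower bound, let $L$ have $k$ components. Apply Lemma 1 and take Taylor series in $x=\theta-\theta^0$ at a point $\theta^0$ of the box. Let $P\subset\mathcal R$ consist of the series algebraic over $\mathbb C(\theta)$. It is closed under differentiation. Given an equation for $f\in P$ with polynomial coefficients, divide it by the largest possible power of $x_j$ and set $x_j=0$. This shows that $f|_{x_j=0}$ is algebraic over $\mathbb C(\theta_{-j})$. In particular, $P$ is stable.

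Let $\Omega$ be an algebraic closure of $\operatorname{Frac}\mathcal R$. Let $\Lambda$ and $\Lambda_j$ be the algebraic closures of $\mathbb C(\theta)$ and $\mathbb C(\theta_{-j})$ in $\Omega$. Every cylindrical element of $P$ lies in some $\Lambda_j$.

*Construction of a valuation:* Put $\psi=\rho'$, $m=\deg\psi$, and $y_j=z-\theta_j$. Define
$$
F=\sum_j\psi(y_j),\qquad H=\sum_j\psi'(y_j).
$$
The leading form of $F$ is a multiple of $\sum_jy_j^m$, which is irreducible for $N\ge3$. Hence $F$ is irreducible. Since $d$ is a root of $F$, we have $d\in P$, and $\mathbb C(\theta,d)$ is the function field of $Y=\{F=0\}\subset\mathbb C^{N+1}$. The projection of $Y$ to $\theta$ is finite, because the coefficient of $z^m$ is a nonzero constant.

The power sums of degrees $m$ and $m-1$ in two or more variables have no common factor. Indeed, restricting a common factor to two variables would give a solution of $\zeta^m=\zeta^{m-1}=-1$. Thus the leading forms of $F$ and $H$ vanish together in codimension two, and those of $F$, $H$, and $\psi'(y_j)$ vanish together in codimension three. It follows that $\{F=H=0\}$ is nonempty and of pure codimension two, and that no $\psi'(y_j)$ vanishes identically on any of its components.

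Fix a component $W$. The hypersurface $Y$ is smooth at a general point of $W$, so the order of vanishing along $W$ is a valuation $\nu$ of $\mathbb C(\theta,d)$. The projection is ramified along $W$ because $\partial F/\partial z=H=0$ there. Tangent vectors to $W$ satisfy $\sum_j\psi'(y_j)\,\mathrm d\theta_j=0$. Hence the image of $W$ is a hypersurface whose general normal vector has no zero entry. Its irreducible equation involves every $\theta_j$, so $\nu$ is trivial on each $\mathbb C(\theta_{-j})$.

Extend $\nu$ to $\Lambda$, and take $\sigma$ as in (8). The valuation is trivial on $\Lambda_j$, and $\sigma\Lambda_j=\Lambda_j$. Therefore (8) forces $\sigma$ to fix $\Lambda_j$ pointwise. By Lemma 2(b), $\sigma|_P$ extends to a homomorphism on $P^+$ that fixes $Dh$.

*Computation of the rank:* The matrix $D\tau+Dh$ has entries in $P^+$ and rank at most $k$. Applying the homomorphism to its minors shows that $\sigma(D\tau)+Dh$ also has rank at most $k$. Their difference has rank at most $2k$. By (3), with $u=-p$ and $p_j=\psi(d-\theta_j)$, this difference is
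$$
(I-J)\operatorname{diag}(p-\sigma p)-p(\nabla d)^\top+(\sigma p)(\sigma\nabla d)^\top .
$$
The quotient $(p_j-\sigma p_j)/(d-\sigma d)$ is a polynomial in $d$, $\sigma d$, and $\theta_j$. By (8), its residue at $\nu$ is that of $\psi'(d-\theta_j)$, which is nonzero. The first term above is therefore invertible, and $2k\ge N-2$. ∎

### C. Generic costs

Let $\Theta_i=(0,1)$, $z\in[-1,2]$, and $v_i=(z-\theta_i)^2+w_i(z,\theta_i)$. Let $\mathcal W$ be the set of tuples $w$ of smooth functions on $[-1,2]\times[0,1]$ whose derivatives of order at most two have absolute value less than one. With the $C^\infty$ topology, $\mathcal W$ is a Baire space. Each $w\in\mathcal W$ defines a task with
$$
\partial_jd=-\frac{\partial^2v_j/\partial z\,\partial\theta_j}{\sum_l\partial^2v_l/\partial z^2}>0 .
$$
As in Walker's result [7], the obstruction appears on a finite product set of types. A larger set lets us exclude nonlinear relations.

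**Theorem 4.** For all $w$ in a residual subset of $\mathcal W$, every leakage function has rank $N$ on a dense open set. In particular, $\kappa=N$.

*Proof.* Fix an open box $U\subset\Theta$ with rational corners. Let $\mathcal W_U$ consist of those $w$ for which some smooth $h$ with $\partial_ih_i=0$ makes $D\tau+Dh$ singular throughout $U$. By Lemma 1, it suffices to show that $\mathcal W_U$ is nowhere dense.

Given $w\in\mathcal W$, choose a product grid $\Gamma\subset U$ with $n=N^2+1$ values in each coordinate, on which $d$ is injective. A generic grid has this property because every $\partial_jd$ is positive. Let $\Xi$ send a task to the values of $(u,p,\nabla d)$ on $\Gamma$. It is a continuous map into the linear space $\mathcal E$ of such data with $\mathbf 1^\top p=0$ at each grid point.

For each $j$, the points $(d(\theta),\theta_j)$, $\theta\in\Gamma$, are distinct. Bump functions can thus vary $\partial v_j/\partial\theta_j$, $\partial v_j/\partial z$, and $\partial^2v_j/\partial z\,\partial\theta_j$ independently at these points while preserving $\partial^2v_j/\partial z^2$ there. The decision on $\Gamma$ stays fixed as long as $\mathbf 1^\top p=0$. Hence the image under $\Xi$ of any neighborhood of $w$ contains a neighborhood of $\Xi(w)$.

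Let $Z\subset\mathcal E$ be the set of data for which all $n^N$ matrices (3) can be made singular by adding a vector $r_i(\theta_{-i})\in\mathbb R^N$ to each row $i$. Then $\Xi(\mathcal W_U)\subset Z$. For fixed $p$, $\nabla d$, and $r$, the determinant at $\theta$ is a polynomial in $u(\theta)$ with leading term $\det(J-I)\prod_ju_j(\theta)$. Different grid points use disjoint variables $u(\theta)$, so the singularity conditions have codimension at least $n^N$. The vectors $r_i$ supply only $N^2n^{N-1}<n^N$ parameters.

A projection of a semialgebraic set is semialgebraic and has no larger dimension [17]. Thus $Z$ has positive codimension, and $\overline Z$ is nowhere dense. Every neighborhood of $w$ therefore meets the open set $\Xi^{-1}(\mathcal E\setminus\overline Z)$, which is disjoint from $\mathcal W_U$. ∎

**Remark 2.** Where $L$ has rank $N$, it is locally injective. The information given to the simulator then distinguishes the true profile from all nearby profiles. We do not claim global injectivity. If the decision is public, append it to $L$. At least $\kappa-1$ further numbers are then needed.

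**Remark 3.** The lower bounds concern exact simulation and do not exclude approximate privacy through noisy payments. The upper bounds specify rules satisfying (1). Preventing deviations other than false inputs remains the job of the protocol that evaluates them.

## VI. Numerical Example

Consider average consensus with $N=5$ and $\theta=(8,3,0,-2,-4)$, so that $d=1$. The original payments are $\tau=(39,84,87,79,63)$. Their sum gives $NV=88$, and hence the squared deviations $(49,4,1,9,25)$. The only choices of signs with zero sum are $e=\pm(7,2,-1,-3,-5)$.

Under Theorem 1(a), every agent instead pays $17.6$. All profiles with this variance produce the same payments.

For a balanced rule, apply the construction of Proposition 2 to $V=\frac1{25}\sum_{j<l}(\theta_j-\theta_l)^2$ in place of each $\tau_i$, with $\ell_i=(\cos\frac{2\pi i}5,\sin\frac{2\pi i}5)^\top$. This gives
$$
L=\frac1{25}\sum_{j<l}(\theta_j-\theta_l)^2\,\frac{\ell_j+\ell_l}{1+\ell_j^\top\ell_l}.
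$$
The payments $t_i=\ell_i^\top L$ are approximately $(14.97,-2.00,-16.21,-8.02,11.26)$.

## VII. Conclusions

The payments in average consensus can be made to disclose only the variance, and one number is optimal. Linear-quadratic tasks need at most two. With nondegenerate private weights or generic costs, however, the leakage dimension equals that of the entire profile of scalar types. Extensions of [1] to such tasks must conceal the individual payments, relax exactness, or accept this leakage. For polynomial losses, the gap between $N/2-1$ and $N-1$ remains open.

## References

[1] K. Teranishi, K. Kogiso, and T. Tanaka, "Faithful and privacy-preserving implementation of average consensus," arXiv:2503.09381, 2025.

[2] T. Tanaka, F. Farokhi, and C. Langbort, "A faithful distributed implementation of dual decomposition and average consensus algorithms," arXiv:1304.3063, 2013.

[3] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, 1973.

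[4] B. Holmström, "Groves' scheme on restricted domains," *Econometrica*, vol. 47, 1979.

[5] T. Groves and M. Loeb, "Incentives and public inputs," *J. Public Econ.*, vol. 4, 1975.

[6] J.-J. Laffont and E. Maskin, "A differential approach to dominant strategy mechanisms," *Econometrica*, vol. 48, 1980.

[7] M. Walker, "On the nonexistence of a dominant strategy mechanism for making optimal public decisions," *Econometrica*, vol. 48, 1980.

[8] S. Reichelstein, "Incentive compatibility and informational requirements," *J. Econ. Theory*, vol. 34, 1984.

[9] R. Fadel and I. Segal, "The communication cost of selfishness," *J. Econ. Theory*, vol. 144, 2009.

[10] S. Dobzinski and S. Ron, "The communication complexity of payment computation," arXiv:2012.14623, 2020.

[11] A. Haupt and Z. Hitzig, "Contextually private mechanisms," arXiv:2112.10812, 2021.

[12] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *Proc. IEEE FOCS*, 2012.

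[13] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[14] S. Shelah, *Classification Theory*, 2nd ed. North-Holland, 1990.

[15] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[16] A. J. Engler and A. Prestel, *Valued Fields*. Springer, 2005.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
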